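\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cchoice}{c_{\mathrm{choice}}}
\newcommand{\cunify}{c_{\mathrm{unify}}}
\newcommand{\s}[1]{\textsf{#1}}
\newcommand{\pr}{\mathit{part}}
\newcommand{\com}{\mathit{com}}
\newcommand{\unc}{\mathit{unc}}
\newcommand{\val}{\mathit{val}}
\newcommand{\first}{\mathit{first}}
\newcommand{\depth}{\mathit{depth}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\hi}{\hat{\imath}}
\newcommand{\hI}{\hat{I}}

\title{A near-linear-time approximation scheme for optimal factoring automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factoring automata are used to share unification work among the rules of a logic program. Such an automaton is a trie-like tree that stores $n$ strings of length $m$ at its leaves in a prescribed order, and each of its paths may read the positions in a different sequence. Erlebach and Papadopoulos showed that an automaton of minimum size $\OPT\le nm$ can be computed in $O(n^2m)$ time. We ask whether a nearly optimal automaton can be found in roughly the time needed to write it down, and we show that it can. After one $O(nm)$-time scan of the input, our deterministic algorithm constructs an automaton of size at most $(1+\eps)\OPT$ in $\Ot(\OPT/\eps^2)$ time. A variant takes $\Ot(nm/\eps)$ time and also handles arbitrary non-negative costs. Under the combinatorial Boolean matrix multiplication conjecture, no combinatorial algorithm can lower the exponent of $1/\eps$ in the latter bound, or the exponent of $n$ in the exact bound, even for binary strings.
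\end{abstract}

\section{Introduction}
A Prolog system tries the rules of a program in the order in which they are written, and neighboring rules often have similar heads. \emph{Unification factoring} transforms the program so that the work such heads have in common is done only once. Dawson et al.~\cite{dawson} modeled the search for the best transformation by the following problem on strings.

Let $(S_1,\ldots,S_n)$ be a tuple of $n\ge2$ strings of length $m$ in which consecutive strings are distinct. A \emph{factoring automaton} (FA) for it is an ordered rooted tree with $n$ leaves, each at depth $m$. Inner nodes carry positions from $[m]=\{1,\ldots,m\}$, and every position appears exactly once on each root-to-leaf path. Edges carry characters, and the edges to two consecutive children of a node carry different ones. On the path to the $i$-th leaf, the edge leaving the node with position $k$ must carry $S_i[k]$, the $k$-th character of $S_i$. Figure~\ref{fig:FA} gives an example. The \emph{optimal factoring automaton} (OFA) problem asks for an FA of minimum \emph{size}, that is, with the fewest edges.

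\begin{figure}[ht]
\centering
\begin{tikzpicture}[yscale=0.95]
\node[draw,circle] (r) at (0,3.6) {$2$};
\node[draw,circle] (a) at (-2,2.6) {$3$};
\node[draw,circle] (b) at (2,2.6) {$1$};
\node[draw,circle] (c) at (-2,1.3) {$1$};
\node[draw,circle] (d) at (2,1.3) {$3$};
\node[draw] (l1) at (-3,0) {\s{aaa}};
\node[draw] (l2) at (-1,0) {\s{baa}};
\node[draw] (l3) at (1,0) {\s{bba}};
\node[draw] (l4) at (3,0) {\s{bbb}};
\draw (r) -- node[above] {\s{a}} (a);
\draw (r) -- node[above] {\s{b}} (b);
\draw (a) -- node[left] {\s{a}} (c);
\draw (b) -- node[right] {\s{b}} (d);
\draw (c) -- node[left] {\s{a}} (l1);
\draw (c) -- node[right] {\s{b}} (l2);
\draw (d) -- node[left] {\s{a}} (l3);
\draw (d) -- node[right] {\s{b}} (l4);
\end{tikzpicture}
\caption{An FA of size $8$ for $(\s{aaa},\s{baa},\s{bba},\s{bbb})$.}
\label{fig:FA}
\end{figure}

In the \emph{weighted} OFA problem, a node with position $k$ and at least two children costs $\cchoice(k)\ge0$, an edge with character $\sigma$ leaving a node with position $k$ costs $\cunify(k,\sigma)\ge0$, and the total cost is to be minimized. We write $\OPT$ for the optimum of the problem under discussion. Dawson et al.~\cite{dawson} solved both problems in $O(n^2m(n+m))$ time, and Erlebach and Papadopoulos~\cite{ep} improved this to $O(n^2m)$. The latter bound still exceeds the input length by a factor of $n$, and the automaton may be much smaller than the input.

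In this paper, we ask whether a nearly optimal FA can be built in time nearly proportional to its own size. We are not aware of earlier work on approximation schemes for the OFA problem. For every $0<\eps\le1$, we show how to compute an FA of size at most $(1+\eps)\OPT$ in $O(nm)+\Ot(\OPT/\eps^2)$ time (Theorem~\ref{thm:main}), where $\Ot$ hides a polynomial in $\log(nm/\eps)$. The first term pays only for run-length encoding the $m$ columns of the input. If they are supplied in that form, the time is near-linear in the length of the encoding as well. For the weighted problem, we obtain a $(1+\eps)$-approximation in $\Ot(nm/\eps)$ time (Theorem~\ref{thm:weighted}). Both algorithms are deterministic.

We complement the algorithms with a reduction from triangle detection (Theorem~\ref{thm:lower}). The combinatorial Boolean matrix multiplication (BMM) conjecture is equivalent to the statement that no combinatorial algorithm detects a triangle in an $N$-vertex graph in $O(N^{3-\gamma})$ time for a constant $\gamma>0$~\cite{vw}; see~\cite{clw} for recent upper bounds. As usual, `combinatorial' is an informal term that excludes fast algebraic matrix multiplication. Under this conjecture, no combinatorial algorithm approximates the OFA problem in $\Ot(nm/\eps^{1-\gamma})$ time or solves it exactly in $\Ot(n^{2-\gamma}m)$ time. For such algorithms, near-linear time is therefore possible only with approximation.

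We note that if each position changes its character only once along the tuple, the OFA problem becomes the optimal binary search tree problem, for which fast approximations are classical~\cite{mehlhorn}. Replacing a monotone function by geometrically spaced breakpoints is also a standard tool~\cite{halman}, as are scaling the costs and indexing a dynamic program by value~\cite{ik}. Henzinger et al.~\cite{henzinger} give a general near-linear-time framework for monotone dynamic programs. Its error compounds along chains of dependent table rows, so it needs these chains to be short. In the OFA problem they can be long, and our main task is to keep the error from compounding.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:exact} reviews the recurrence behind the exact algorithms. Section~\ref{sec:algo} contains the approximation scheme and its weighted variant. The lower bound is proved in Section~\ref{sec:lower}, and Section~\ref{sec:conc} concludes.

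\section{Preliminaries}
\label{sec:prelim}
We identify an interval $I=[i,i']$ of indices with the subtuple $(S_i,\ldots,S_{i'})$. Following~\cite{ep}, $\com(I)$ is the set of positions in which all these strings agree, and $\unc(I)=[m]\setminus\com(I)$. Let $u(I)=|\unc(I)|$. The \emph{runs} of a position $k$ in $I$ are the maximal subintervals of $I$ on which the $k$-th character is constant. They form a partition $\pr(I,k)$ of $I$.

For $g\in[n-1]$, \emph{gap} $g$ lies between $S_g$ and $S_{g+1}$, and it is a gap of $I$ if $g,g+1\in I$. Let $H_g=\unc([g,g+1])$. We say that the positions in $H_g$ \emph{change} at $g$. Thus $\unc(I)$ is the union of the sets $H_g$ over the gaps of $I$. The total number of runs of all positions in $[1,n]$ is $\rho=m+\sum_g|H_g|$. In Fig.~\ref{fig:FA}, we have $H_g=\{g\}$ and $\rho=6$.

Let $T(I)$ be the minimum cost of an FA for $I=[i,i']$, and let
\[
C(I)=\sum_{k\in\com(I)}\cunify(k,S_i[k]).
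\]
The unweighted problem is the case $\cchoice=0$, $\cunify=1$, in which $C(I)=m-u(I)$. A function $f$ on intervals is \emph{monotone} if $J\subseteq I$ implies $f(J)\le f(I)$. Clearly $-C$ is monotone. So is $T$, because keeping only the paths to the leaves in $J$ turns an FA for $I$ into an FA for $J$. We have $T(I)\ge C(I)$, with equality if $|I|=1$. Furthermore, for $\hi\le i\le c\le i'$,
\begin{equation}
C([i,i'])-C([\hi,i'])\;\le\;C([i,c])-C([\hi,c]).
\label{eq:super}
\end{equation}
Indeed, the left side sums $\cunify(k,S_i[k])$ over $\com([i,i'])\setminus\com([\hi,i])$, and the right side sums it over the superset $\com([i,c])\setminus\com([\hi,i])$.

The \emph{interval of a node} in an FA consists of the leaves below it. A node with at least two children is \emph{branching}. If it has interval $I$ and position $k$, the intervals of its children are the runs in $\pr(I,k)$. Let $v_g$ be the lowest common ancestor of leaves $g$ and $g+1$, and let $I_g$ be its interval. The position of $v_g$ lies in $H_g$, and those of its strict ancestors lie in $\com(I_g)$. Adding the root-to-leaf paths from left to right shows that the size of the FA is
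\begin{equation}
m+\sum_{g=1}^{n-1}\bigl(m-\depth(v_g)\bigr),
\quad\text{where } m-\depth(v_g)\ge u(I_g)\ge|H_g|.
\label{eq:size}
\end{equation}
Restricting an FA to an interval does not change the terms for the gaps of that interval. Hence, in the unweighted problem, any interval $B$ and any disjoint intervals $B_1,\ldots,B_r$ satisfy
\begin{equation}
\sum_{g\text{ gap of }B}|H_g|\le T(B)-m,
\qquad
\sum_{j=1}^r\bigl(T(B_j)-m\bigr)\le\OPT-m.
\label{eq:disjoint}
\end{equation}

An FA is \emph{normal} if, for each branching node with interval $I$, the strict ancestors of the node carry all positions in $\com(I)$. To specify a normal FA for $I$ with $|I|\ge2$, we choose a position $k\in\unc(I)$ to branch on and continue recursively in each run of $\pr(I,k)$. This determines the tree up to the order of the positions on its non-branching paths, which does not affect the cost. By~\eqref{eq:size}, a normal FA has size $m+\sum_g u(I_g)$. For Fig.~\ref{fig:FA} this gives $3+(1+3+1)=8$.

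We assume that comparing characters, looking up a cost, and arithmetic operations (including rounding) take constant time.

\section{The exact algorithms}
\label{sec:exact}
We state the recurrence used in~\cite{dawson,ep} in a form that suits our purposes. For a function $f$ on intervals and a position $k$, define
\[
V_f(I,k)=\cchoice(k)+C(I)+\sum_{R\in\pr(I,k)}\bigl(f(R)-C(I)\bigr).
\]
If $k\in\unc(I)$ and each run $R$ has a normal FA of cost $f(R)$, then branching on $k$ gives a normal FA for $I$ of cost $V_f(I,k)$. Dawson et al.\ showed that some optimal FA is normal and that
\begin{equation}
T(I)=\min_{k\in\unc(I)}V_T(I,k)\qquad\text{for }|I|\ge2.
\label{eq:rec}
\end{equation}
To see why no FA does better, let its first branching node have position $k$ and be reached by a path of cost $x\le C(I)$. The FA costs at least $\cchoice(k)+x+\sum_R(T(R)-x)$, and this is at least $V_T(I,k)$ because there are two or more runs.

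The exact algorithms evaluate $V_T(I,k)$ for $O(n^2m)$ pairs $(I,k)$. Erlebach and Papadopoulos spend constant time per pair by maintaining the sum over the runs separately from the multiple of $C(I)$. We use the same separation, but examine far fewer pairs. This relies on the following monotonicity property.

\begin{lemma}
\label{lem:mono}
Let $f$ be monotone with $f\ge C$, where the value $\infty$ is allowed, and let $k$ be any position. Then $f(R)\le V_f(I,k)$ for all $R\in\pr(I,k)$, and $V_f(J,k)\le V_f(I,k)$ for all intervals $J\subseteq I$.
\end{lemma}
\begin{proof}
For any $R_0\in\pr(I,k)$ we can write
\begin{equation}
V_f(I,k)=\cchoice(k)+f(R_0)+\sum_{R\in\pr(I,k),\,R\ne R_0}\bigl(f(R)-C(I)\bigr).
\label{eq:split}
\end{equation}
All terms are non-negative, since $f(R)\ge C(R)\ge C(I)$. This gives the first claim. For the second, let $R_0$ intersect $J$. The runs in $J$ are the non-empty sets $R\cap J$, and we have $f(R\cap J)\le f(R)$ and $C(J)\ge C(I)$. So passing from $I$ to $J$ can only decrease or remove terms of~\eqref{eq:split}.
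\end{proof}

\section{An approximation scheme for optimal factoring automata}
\label{sec:algo}
Section~\ref{sec:main} presents the algorithm for the OFA problem, and Section~\ref{sec:weighted} adapts it to the weighted problem. The data structures are deferred to Section~\ref{sec:preproc}. They allow each of the quantities $C$, $E$, $E_0$, $W_k$ and $\val_k$ used below to be evaluated, and each record to be inserted, in $O(\log^2n)$ time.

\subsection{Algorithm for the OFA problem}
\label{sec:main}
Consider the intervals that contain a fixed index $c$. Branching on a position splits such an interval into the run containing $c$ and some runs on its two sides. We will enlarge the interval slightly, in a way that leaves the run containing $c$ unchanged and increases the cost of the side runs by a small factor. The errors made on the path to leaf $c$ then add up instead of multiplying, however long that path is. Choosing $c$ by divide and conquer, we lose the small factor only $\log_2 n$ times.

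So that we can reuse them later, we develop the first three steps (records, blocks and lanes) for arbitrary integer costs in $[0,U]$, where $U\ge1$. Let $\delta=\eps/(6\lceil\log_2n\rceil)$ and $\lambda=1+3\delta$. For $h\le\log_2n$ we have $\lambda^h\le\exp(\eps/2)\le1+\eps\le2$.

\paragraph{Records.}
In place of a table, we maintain a growing set of \emph{records} $(I,t,k)$, each consisting of an interval, an integer value and a position. A record \emph{covers} every subinterval of $I$. The \emph{estimate} $E(J)$ is the least value of a record that covers $J$, or $\infty$ if there is none. The function $E$ is monotone, and its values never increase over time. We start with the records $([i,i],C([i,i]),\bot)$ for $i\in[n]$. A further record $(I,t,k)$ will be inserted only if, at that moment,
\begin{equation}
k\in\unc(I)\quad\text{and}\quad t\ge V_E(I,k).
\label{eq:legal}
\end{equation}

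\begin{lemma}
\label{lem:sound}
At all times $E\ge T$. If $E(J)<\infty$, the following rule yields a normal FA for $J$ of cost at most $E(J)$: in each interval with at least two strings, branch on the position of the oldest record among the covering records of least value.
\end{lemma}
\begin{proof}
Initially $E\ge T$. If this holds before $(I,t,k)$ is inserted, then $t\ge V_T(I,k)\ge T(I)\ge T(J)$ for all $J\subseteq I$, so it holds afterwards. In particular, Lemma~\ref{lem:mono} always applies to $E$.

We prove the second claim by induction on $|J|$, the case $|J|=1$ being clear. Let $(I,t,k)$ be the record chosen for $J$, and let $E'$ be the estimate just before its insertion. As the record is the oldest one, $E'(J)>t$. If $k\in\com(J)$, then $J$ lies in a run $R\in\pr(I,k)$ and $E'(J)\le E'(R)\le V_{E'}(I,k)\le t$, a contradiction. So we can branch on $k$. By induction, the resulting cost is at most
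$V_E(J,k)\le V_E(I,k)\le V_{E'}(I,k)\le t=E(J)$.
\end{proof}

\paragraph{Blocks.}
The interval $[1,n]$ is a \emph{block}. A block $B=[s,s']$ with $s<s'$ has \emph{center} $c=\lfloor(s+s')/2\rfloor$, and $[s,c-1]$ and $[c+1,s']$ are its \emph{sub-blocks} if they are non-empty. The \emph{height} of $B$ is $h=\lfloor\log_2|B|\rfloor$, and its sub-blocks have smaller height. We process each block after its sub-blocks and ensure that afterwards
\begin{equation}
E(I)-C(I)\le\lambda^h\bigl(T(I)-C(I)\bigr)\qquad\text{for all intervals }I\subseteq B.
\label{eq:inv}
\end{equation}
For $|B|=1$ there is nothing to do. For $B=[1,n]$, \eqref{eq:inv} gives $E([1,n])\le(1+\eps)\OPT$, and Lemma~\ref{lem:sound} supplies the FA.

Now fix a block $B$ with $|B|\ge2$, and let $E_0$ be the estimate at the moment when its sub-blocks have been processed. An interval $I\subseteq B$ is \emph{central} if $c\in I$. Every other subinterval of $B$ lies in a sub-block, so it satisfies~\eqref{eq:inv} with $E_0$ and $h-1$ in place of $E$ and $h$. For $k\in\unc(B)$, let $M_k=[a_k,b_k]$ be the run in $\pr(B,k)$ that contains $c$. For central $I$, define
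\begin{align*}
W_k(I)&=\sum_{R\in\pr(I,k),\,c\notin R}\bigl(E_0(R)-C(I)\bigr),\\
\val_k(I)&=\cchoice(k)+W_k(I)+E(I\cap M_k).
\end{align*}
As in the proof of Lemma~\ref{lem:mono}, the terms of $W_k$ are non-negative, and both functions are monotone on central intervals. Since $E\le E_0$, Equation~\eqref{eq:split} gives $\val_k(I)\ge V_E(I,k)$. Hence~\eqref{eq:legal} holds whenever $k\in\unc(I)$ and $t\ge\val_k(I)$.

Our goal is to achieve $E(I)\le\beta(I)$ for all central $I$, where
\[
\beta(I)=T([c,c])+\lambda^h\bigl(T(I)-T([c,c])\bigr).
\]
This implies~\eqref{eq:inv}, because $T([c,c])=C([c,c])\ge C(I)$.

Let $I\ne[c,c]$ be central, and let $k$ attain the minimum in~\eqref{eq:rec}. Each $R\in\pr(I,k)$ with $c\notin R$ lies in a sub-block and has $C(R)\ge C(I)$, so
$E_0(R)-C(I)\le\lambda^{h-1}(T(R)-C(I))$.
Applying~\eqref{eq:split} with $f=T$ and $R_0=I\cap M_k$, we get
$\cchoice(k)+W_k(I)\le\lambda^{h-1}(T(I)-T(I\cap M_k))$. For this optimal $k$, we therefore have
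\begin{equation}
\beta(I\cap M_k)+(1+3\delta)\bigl(\cchoice(k)+W_k(I)\bigr)\le\beta(I).
\label{eq:step}
\end{equation}

\paragraph{Lanes.}
Next we show that, for each position, one endpoint of the interval can be restricted to a few values. Let $k\in\unc(B)$ with $a_k>s$. For $s\le i<a_k$, put
\[
p(i)=|\pr([i,a_k-1],k)|\qquad\text{and}\qquad w(i)=W_k([i,c]).
\]
Neither function decreases as $i$ decreases. Starting with $i=a_k-1$, use binary search to find the smallest $\hi\ge s$ with
\begin{equation}
p(\hi)\le(1+\delta)p(i)\quad\text{and}\quad w(\hi)\le(1+\delta)w(i).
\label{eq:anchor}
\end{equation}
Declare $\hi$ a \emph{left anchor} of $k$, and repeat with $i=\hi-1$ unless $\hi=s$. Then every $i\in[s,a_k-1]$ has an anchor $\hi\le i$ satisfying~\eqref{eq:anchor}. From one repetition to the next, $p(i)$ or $w(i)$ grows to more than $1+\delta$ times its previous value. Both are integers, with $1\le p(i)\le n$ and $0\le w(i)\le4nmU$; the last bound holds because $E_0(R)\le2T(R)\le4|R|mU$ for each run $R$ in the sum. So $k$ has at most $K=O(\delta^{-1}\log(nmU))$ left anchors.

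The \emph{left lane} of $k$ with anchor $\hi$ is the chain of intervals $[\hi,j]$ for $c\le j\le s'$. Its \emph{base} is $[a_k-1,c]$. If $b_k<s'$, we define right anchors and \emph{right lanes} symmetrically, with base $[c,b_k+1]$. Every interval $I$ on a lane of $k$ contains the base of that lane, so $k\in\unc(I)$.

\begin{lemma}
\label{lem:lane}
Let $I$ be central and $k\in\unc(I)$. Some lane of $k$ whose base is contained in $I$ has an interval $\hI\supseteq I$ with $\hI\cap M_k=I\cap M_k$ and $W_k(\hI)\le(1+2\delta)W_k(I)$.
\end{lemma}
\begin{proof}
Let $I=[i,i']$. By symmetry, we may assume that $\pr(I,k)$ has at least as many runs to the left of $M_k$ as to its right. Then $i<a_k$, and there are $p(i)$ runs on the left. Take an anchor $\hi\le i$ satisfying~\eqref{eq:anchor}, and let $\hI=[\hi,i']$. Only the bound on $W_k(\hI)$ needs proof.

Put $d=C([i,c])-C(I)$ and $\hat d=C([\hi,c])-C(\hI)$. By~\eqref{eq:super}, $0\le\hat d\le d$. The left runs of $I$ contribute $w(i)+p(i)d$ to $W_k(I)$. The left runs of $\hI$ contribute
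\[
w(\hi)+p(\hi)\hat d\le(1+\delta)\bigl(w(i)+p(i)d\bigr)
\]
to $W_k(\hI)$, an increase of at most $\delta W_k(I)$.

The intervals $I$ and $\hI$ have the same right runs. There are at most $p(i)$ of them, and the term of each grows by $C(I)-C(\hI)$. By~\eqref{eq:super}, their total increase is at most
\[
p(i)\bigl(C([i,c])-C([\hi,c])\bigr)\le w(\hi)-w(i)\le\delta w(i)\le\delta W_k(I).
\]
For the first of these inequalities, note that the $p(i)$ runs in the sum $w(i)$ lie in distinct runs of the sum $w(\hi)$. As $E_0$ is monotone, each of these terms grows by at least $C([i,c])-C([\hi,c])$, and the other terms of $w(\hi)$ are non-negative.
\end{proof}

\paragraph{The sweep.}
For the rest of this subsection, we consider the unweighted problem, so $U=1$ and $T([c,c])=m$. Since $E_0\ge m$, every term of $W_k(I)$ is at least $m-C(I)=u(I)$. Hence
\begin{equation}
W_k(I)\ge u(I)\ge1\qquad\text{for central }I\text{ and }k\in\unc(I).
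\label{eq:large}
\end{equation}
This leaves room for an additive error of $\delta u(I)$ in each branching step. We give a lane with base $A$ the \emph{period} $q=\lceil\delta u(A)\rceil$. The algorithm goes through the values $t=m+1,m+2,\ldots$ in \emph{rounds} and visits a lane only in every $q$-th round. A visit in round $t$ uses binary search to find the largest interval $I$ on the lane with $\val_k(I)\le t$. Algorithm~\ref{alg:ofa} gives the pseudocode; the initial call is for $[1,n]$.

\begin{algorithm}[t]
\caption{Processing a block in the OFA problem}\label{alg:ofa}
\KwData{a block $B=[s,s']$ with $s<s'$}
\KwResult{records that establish~\eqref{eq:inv} for $B$}
process recursively the sub-blocks of $B$ with at least two strings\;
$E_0\gets E$\;
compute the anchors and periods of the lanes of all $k\in\unc(B)$\;
$t\gets m$\;
\Repeat{$E(B)\le t$}{
  $t\gets t+1$\;
  \ForEach{lane whose period divides $t-m$}{
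    let $k$ be the position of the lane\;
    \If{some interval $I$ on the lane has $\val_k(I)\le t$}{
      insert $(I,t,k)$ for the largest such $I$\;
    }
  }
}
\end{algorithm}

For the analysis, first suppose that the rounds go on forever, and regard the start of the loop as the end of round $m$. We claim that every central $I$ has an integer $t_I$ with $m\le t_I\le\beta(I)$ such that $E(I)\le t_I$ at the end of round $t_I$. We use induction on $|I|$, taking $t_{[c,c]}=m$.

For larger $I$, let $k$ attain the minimum in~\eqref{eq:rec}, and let $J=I\cap M_k$. Take the lane and the interval $\hI$ from Lemma~\ref{lem:lane}, and let $q$ be the period of the lane. Its base lies in $I$, so $q-1\le\delta u(I)\le\delta W_k(I)$ by~\eqref{eq:large}. Let $t_I$ be the least integer $t\ge t_J+W_k(\hI)$ such that $q$ divides $t-m$. By~\eqref{eq:large}, $t_I>t_J$. So when the lane is visited in round $t_I$, we have $\val_k(\hI)\le W_k(\hI)+t_J\le t_I$, and the visit inserts a record of value $t_I$ that covers $\hI$ and hence $I$. Finally, Lemma~\ref{lem:lane} and~\eqref{eq:step} give
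\[
t_I\le t_J+W_k(\hI)+q-1\le\beta(J)+(1+3\delta)W_k(I)\le\beta(I),
\]
which proves the claim. When the actual loop stops after some round $t$, every subinterval of $B$ has estimate at most $t$. The records of later rounds would change none of these estimates, so~\eqref{eq:inv} holds.

It remains to bound the running time. Let $F=T(B)-m$. By the claim for $I=B$, there are at most $\beta(B)-m\le2F$ rounds. Sort the positions $k\in\unc(B)$ with $a_k>s$ by non-increasing $a_k$. If $k$ is the $j$-th of them, each of the first $j$ changes at a gap of $[a_k-1,c]$, so the left lanes of $k$ have period at least $\delta j$. The same argument applies to right lanes. The number of visits is thus at most
\[
2K\sum_{j=1}^m\frac{2F}{\delta j}=\Ot(F/\eps^2).
\]
We keep the lanes in a priority queue ordered by the round of their next visit, so each visit takes $\Ot(1)$ time. Setting up the block takes $\Ot(\sum_{g\text{ gap of }B}|H_g|)$ time (Section~\ref{sec:preproc}), and finding the anchors takes $\Ot(Ku(B))$ time. By~\eqref{eq:disjoint}, both are $\Ot(F/\eps)$.

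The blocks at any one depth of the recursion are disjoint, so their values $F$ sum to at most $\OPT$, again by~\eqref{eq:disjoint}. There are $O(\log n)$ depths. Section~\ref{sec:preproc} shows that, after an $O(nm)$-time scan, initializing the data structures and writing out the FA take $\Ot(\OPT)$ time. This proves our main result.

\begin{theorem}
\label{thm:main}
For the unweighted OFA problem and any $0<\eps\le1$, an FA of size at most $(1+\eps)\OPT$ can be computed deterministically in $O(nm)+\Ot(\OPT/\eps^2)$ time. The term $O(nm)$ can be omitted if the input lists the runs of each position together with their characters.
\end{theorem}

As~\eqref{eq:inv} holds for all intervals, the same records also provide a $(1+\eps)$-approximate FA for every subtuple.

\subsection{Adaptation to the weighted OFA problem}
\label{sec:weighted}
First suppose that the costs are integers in $[0,U]$. We keep the records, blocks and lanes. Since~\eqref{eq:large} may fail, we replace the sweep as follows. List all pairs $(I,k)$ such that $I$ lies on a lane of $k$, and give such a pair the \emph{key} $|I\cap M_k|$. Go through the pairs in order of non-decreasing key, inserting the record $(I,\val_k(I),k)$ for each.

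We claim that every central $I$ satisfies $E(I)\le\beta(I)$ once all pairs with key less than $|I|$ have been handled. (In particular, all inserted values are finite.) This is clear for $I=[c,c]$. For larger $I$, take an optimal $k$ in~\eqref{eq:rec}, let $J=I\cap M_k$, and take $\hI$ from Lemma~\ref{lem:lane}. The pair $(\hI,k)$ has key $|J|<|I|$. When it is handled, $E(J)\le\beta(J)$ holds by induction. Its record covers $I$, and by~\eqref{eq:step} its value is at most
\[
\cchoice(k)+(1+2\delta)W_k(I)+\beta(J)\le\beta(I).
\]
This establishes~\eqref{eq:inv}. A block $B$ has at most $2mK|B|$ pairs, so the total time is $\Ot(nmK)$. If $U$ is polynomial in $nm/\eps$, this is $\Ot(nm/\eps)$.

To reduce arbitrary non-negative costs to this case, compute in $O(nm)$ time
\[
L=\max\Bigl\{\max_{i\in[n]}C([i,i]),\ \max_{g\in[n-1]}\min_{k\in H_g}\cchoice(k)\Bigr\}.
\]
Every FA contains a path for each string and, for each gap $g$, a branching node with a position from $H_g$. Hence $\OPT\ge L$. The normal FA that always branches on an uncommon position with the smallest $\cchoice$ pays at most $nL$ for its edges and at most $(n-1)L$ for its nodes. Hence $\OPT\le2nL$. This FA can be built in $\Ot(nm)$ time, and we return it if $L=0$.

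Otherwise, let $\theta=\eps L/(2nm)$ and replace each cost $x$ by $\lfloor\min\{x,5nL\}/\theta\rfloor$, so that $U=O(n^2m/\eps)$. Compute a $(1+\eps)$-approximate FA for the new costs. The cost of an FA is a sum of at most $2nm$ terms. Under the capped costs $\min\{x,5nL\}$, our FA therefore costs at most
\[
(1+\eps)\OPT+2nm\theta=(1+\eps)\OPT+\eps L\le4nL+L<5nL.
\]
So none of its terms was capped, and its true cost is at most $(1+2\eps)\OPT$. Running the procedure with $\eps/2$ in place of $\eps$ yields the next theorem.

\begin{theorem}
\label{thm:weighted}
For the weighted OFA problem with arbitrary non-negative costs and any $0<\eps\le1$, an FA of cost at most $(1+\eps)\OPT$ can be computed deterministically in $\Ot(nm/\eps)$ time.
\end{theorem}

\subsection{Preprocessing and data structures}
\label{sec:preproc}
One scan of the strings produces, for each position, the sorted array of its runs in $[1,n]$ with their characters. The strings are not needed afterwards. The sets $H_g$ are obtained from these arrays in $O(\rho)$ time. Note that $\rho\ge n$, and that $\rho\le\OPT$ in the unweighted problem by~\eqref{eq:disjoint}.

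View an interval $[a,b]$ as the point $(a,b)$. The intervals containing $[i,i']$ then form the quadrant $a\le i$, $b\ge i'$. We use two-dimensional range trees~\cite{bentley} built on the fixed dyadic subdivision of $[n]\times[n]$, creating nodes only when they are needed. Such a tree supports inserting a weighted point, and finding the sum or minimum of the weights in a quadrant, in $O(\log^2n)$ time.

To evaluate $C$, we store each run of a position $k$ with character $\sigma$ as a point of weight $\cunify(k,\sigma)$. This takes $\Ot(\rho)$ time, and $C(I)$ is then a quadrant sum. In the unweighted problem, it also gives $u(I)=m-C(I)$. The records are stored as points weighted by their values, with ties broken by age, so $E(I)$ is a quadrant minimum. The records created for the current block go into a separate tree and are moved to the main tree when the block is finished. In this way both $E_0$ and $E$ are available without copying.

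To set up a block $B$, we compute $\unc(B)$ from the sets $H_g$. For each $k\in\unc(B)$, we store the runs $R\in\pr(B,k)$ with the prefix sums of their values $E_0(R)$. There are at most $2\sum_{g\text{ gap of }B}|H_g|$ such runs in total. To evaluate $W_k(I)$, we locate the endpoints of $I$ among these runs by binary search, which also tells us the number of terms. The first and last run of $I$ need at most two queries to $E_0$, the other runs are handled by prefix sums, and one query gives $C(I)$. One further query to $E$ gives $\val_k(I)$.

To write out the FA, we first find the branching nodes from the top down by the rule of Lemma~\ref{lem:sound}. We then compute $\unc(J)$ for their intervals $J$ from the bottom up. If the node has $p$ children, $\unc(J)$ is the union of the sets $\unc(R)$ for its $p$ runs and the sets $H_g$ for the $p-1$ gaps between them. The path from the node to the next branching node or leaf in run $R$ reads the positions in $\unc(J)\setminus\unc(R)$, starting with the branching position, and its characters are looked up in the run arrays. This takes $\Ot(p\,u(J))$ time, while the node contributes $(p-1)u(J)$ to the size by~\eqref{eq:size}. The path above the first branching node takes $\Ot(m)$ time. So the total time is near-linear in the size of the FA.

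Finally, we show that the bound in Theorem~\ref{thm:main} is near-linear in the length $\rho$ of the encoded input. The argument adapts the analysis of random search trees~\cite{treaps}.

\begin{lemma}
In the unweighted problem, $\rho\le\OPT\le\rho\,(1+2\ln(nm/\rho))$.
\end{lemma}
\begin{proof}
Only the upper bound remains. Order the positions uniformly at random, and take the normal FA that branches in each interval $I$ on the earliest position of $\unc(I)$. Fix a gap $g$ and let $d=|H_g|$. List the positions outside $H_g$ that change somewhere to the right of $g$, in order of their nearest such change. If the $j$-th of them changes at a gap of $I_g$ to the right of $g$, then $\unc(I_g)$ contains $H_g$ and the first $j$ listed positions. The position of $v_g$ is the earliest in $\unc(I_g)$ and lies in $H_g$. So the earliest of these $d+j$ positions lies in $H_g$, an event of probability $d/(d+j)$. Treating the left side in the same way, we find that the expectation of $u(I_g)$ is at most
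\[
d+2\sum_{j=1}^{m-d}\frac{d}{d+j}\le d\,(1+2\ln(m/d))=:\varphi(d).
\]
Hence $\OPT\le\varphi(m)+\sum_g\varphi(|H_g|)$. These $n$ arguments sum to $\rho$ and $\varphi$ is concave, so $\OPT\le n\varphi(\rho/n)$.
\end{proof}

\section{A conditional lower bound}
\label{sec:lower}
Consider a tripartite graph with parts $X=\{x_1,\ldots,x_\nu\}$, $Y=\{y_1,\ldots,y_\nu\}$ and $Z$, where $\kappa=|Z|\ge60\nu^2$. We construct an unweighted OFA instance whose optimum reveals whether the graph has a triangle. The positions are the vertices together with a copy $\bar Z=\{\bar z\mid z\in Z\}$ of $Z$, so $m=2\kappa+2\nu$. It suffices to specify non-empty sets $H_g$. Binary strings are then obtained by starting from $0^m$ and flipping the positions in $H_g$ at gap $g$.

Each gap is either \emph{marked} or a \emph{separator}. The two kinds alternate, and the first and last gap are marked. From left to right, the marked gaps are:
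\begin{itemize}
\item a gap $g_0$;
\item $2\nu$ \emph{left cells}, owned by $x_1,\ldots,x_\nu,y_1,\ldots,y_\nu$;
\item a gap $g_1$;
\item $\nu$ \emph{right cells}, owned by $x_\nu,\ldots,x_1$.
\end{itemize}
A cell consists of two marked gaps. The one closer to $g_1$ is its \emph{inner} gap, and the other is its \emph{outer} gap. There are $6\nu+2$ marked gaps and $6\nu+1$ separators, so $n=12\nu+4$.

The \emph{range} of a position in $Z\cup\bar Z$ consists of all gaps. The range of a position in $X\cup Y$ consists of the gaps from the left end up to and including the separator inside its left cell. For a position in $X$, it also includes the gaps from the separator inside its right cell to the right end.

Each cell \emph{accepts} certain positions, all of which have both gaps of the cell in their range. The left cell of $x\in X$ accepts the neighbors of $x$ in $Y$ and all of $\bar Z$. Every other cell accepts, for each $z\in Z$, the position $z$ if $z$ is adjacent to the owner, and the position $\bar z$ otherwise. The sets $H_g$ are as follows:
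\begin{itemize}
\item At a separator, the positions whose range contains it change.
\item At the outer gap of a cell, the owner and the accepted positions change.
\item At the inner gap of a cell, the positions that have this gap in their range and are not accepted change.
\item $H_{g_0}=Y\cup Z$ and $H_{g_1}=\bar Z$.
\end{itemize}
No position changes outside its range. Of the $2\kappa$ positions in $Z\cup\bar Z$, all change at each separator, and exactly $\kappa$ change at each marked gap.

Consider a normal FA, starting at its first branching node. If a node branches on a position in $Z\cup\bar Z$, every resulting run has at most one gap. Suppose instead that it branches on $k\in X\cup Y$. Then the gaps of its interval outside the range of $k$ are the gaps of one run, which includes $g_1$ and the two adjacent separators, and every other run has at most one gap. Hence the branching nodes whose intervals have at least two gaps form a chain. Let $k_1,\ldots,k_r$ be their positions. Exactly the last of these lies in $Z\cup\bar Z$, and the $j$-th node of the chain has exactly the gaps outside the ranges of $k_1,\ldots,k_{j-1}$.

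For a marked gap $g$, let $\first(g)$ be the first position in this sequence whose range contains $g$. Call $g$ \emph{expensive} if $\first(g)\in H_g$. If $g$ is expensive, $v_g$ is a node of the chain. So if $g$ is expensive or a separator, $I_g$ has a separator among its gaps, and $2\kappa\le u(I_g)\le2\kappa+2\nu$. Any other gap $g$ is the only gap of $I_g$, and $\kappa\le u(I_g)\le\kappa+2\nu$. With $\xi$ expensive gaps, the size of the FA is thus
\begin{equation}
m+\kappa(18\nu+4+\xi)+\eta,\qquad\text{where }0\le\eta\le2\nu(12\nu+3)\le\kappa/2.
\label{eq:lb}
\end{equation}

\begin{lemma}
\label{lem:triangle}
Every normal FA has $\xi\ge3\nu$. There is one with $\xi=3\nu$ if and only if the graph has a triangle.
\end{lemma}
\begin{proof}
Consider a cell with outer gap $g$ and inner gap $g'$. The range of the owner contains $g$ but not $g'$, and every other range contains both or neither. If $\first(g)$ is not the owner, then $\first(g')=\first(g)$, and exactly one of the two gaps is expensive. If $\first(g)$ is the owner, then $g$ is expensive, and $g'$ is expensive unless the cell accepts $\first(g')$. Hence $\xi\ge3\nu$, with equality if and only if
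\begin{enumerate}
\item[(a)] neither $g_0$ nor $g_1$ is expensive, and
\item[(b)] every cell for which $\first(g)$ is the owner accepts $\first(g')$.
\end{enumerate}

Let $x\in X$, $y\in Y$ and $z\in Z$ form a triangle. We can branch on $x,y,z$ in this order, since each changes at a separator outside the ranges of its predecessors. Then $\first(g_0)=x$ and $\first(g_1)=z$, so (a) holds. Condition (b) asks that the left cell of $x$ accept $y$, and that the cell of $y$ and the right cell of $x$ accept $z$. These are the three edges of the triangle.

Conversely, assume (a) and (b). As $\first(g_1)=k_r$, condition (a) shows that $k_r$ is some $z\in Z$, so no $k_j$ lies in $\bar Z$. As $\first(g_0)=k_1$, it also shows that $k_1$ is some $x\in X$. Thus (b) applies to both cells of $x$. The right cell accepts only positions in $Z\cup\bar Z$, so it must accept $z$, and $x$ is adjacent to $z$. For the inner gap $g'$ of the left cell of $x$, the position $\first(g')$ must be a neighbor $y\in Y$ of $x$. Every range that contains the outer gap of the cell of $y$ also contains $g'$. So $y$ is the first position whose range contains this outer gap, and (b) applies to the cell of $y$. That cell must therefore accept $z$, and $y$ is adjacent to $z$.
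\end{proof}

Let $Q=m+\kappa(21\nu+4)$. Some optimal FA is normal, so~\eqref{eq:lb} and Lemma~\ref{lem:triangle} give $\OPT\le Q+\kappa/2$ if there is a triangle, and $\OPT\ge Q+\kappa$ otherwise. Since $Q+\kappa/2\le28\nu\kappa$, a $(1+\eps)$-approximation with $\eps=1/(60\nu)$ distinguishes the two cases.

Given an arbitrary graph on $N\ge60$ vertices, make it tripartite by taking three copies of the vertex set. Let $Z$ be the third copy. As in~\cite{vw}, we split the problem into small instances: divide each of the other two copies into groups of $\nu=\lfloor\sqrt{N/60}\rfloor$ vertices, padding with isolated vertices. We obtain $O(N^2/\nu^2)$ OFA instances, one for each pair of groups. Each has $n=O(\nu)$ and $m=O(N)$ and is built in $O(\nu N)$ time. If each can be decided in $\Ot(\nu^{2-\gamma}N)$ time, the total is $\Ot(N^3/\nu^\gamma)$. We have shown the following.

\begin{theorem}
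\label{thm:lower}
Let $0<\gamma<1$ be a constant. Suppose that the unweighted OFA problem for binary strings can be $(1+\eps)$-approximated in $\Ot(nm/\eps^{1-\gamma})$ time, with $\eps$ part of the input, or solved exactly in $\Ot(n^{2-\gamma}m)$ time. Then a combinatorial reduction detects triangles in $N$-vertex graphs in $\Ot(N^{3-\gamma/2})$ time. In particular, no combinatorial algorithm achieves either bound unless the combinatorial BMM conjecture fails.
\end{theorem}

\section{Conclusions}
\label{sec:conc}
We have shown that, for fixed $\eps$, a factoring automaton within a factor of $1+\eps$ of the minimum size can be constructed in time near-linear in that size, once the input has been read. With arbitrary non-negative costs, the same ratio is attained in $\Ot(nm/\eps)$ time. Under the combinatorial BMM conjecture, the exponent of $1/\eps$ in this bound is the best possible for combinatorial algorithms. The central step is to round only the endpoint of an interval on the side with more runs, which leaves the subproblem containing the center unchanged.

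We have not tried to optimize the logarithmic factors, and it would be interesting to know whether $O(nm)$ time suffices for fixed $\eps$. We also leave open whether the bound $\Ot(\OPT/\eps^2)$ can be improved to $\Ot(\OPT/\eps)$, and whether the weighted problem has an approximation scheme whose running time is near-linear in $\rho$.

\end{document}
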